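# An Exponential Gap between Rectified Neural and Mixture Networks for Weighted Sobolev Classes on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Sobolev ball of order $r$ on $\mathbb R^d$, $d\ge2$, with weight $\exp(-\sum|x_i|^\alpha)$, $\alpha>1$. Smoothness and error are measured in the same weighted $L_p$ norm, $1\le p\le\infty$. Put $\beta=1-1/\alpha$. For $\alpha\ge2$, Maiorov and Meir obtained the bound $n^{-\beta r/d}$ both for logistic neural networks and for logistic mixtures of experts. We show that with rectified units the two architectures are exponentially far apart. For the ReLU, and for every non-polynomial spline activation with finitely many knots, networks with one hidden layer of $n$ units and unrestricted parameters have exact order $(\log n)^{-\beta r}$. Mixtures of $n$ experts with normalized ReLU gates have order $n^{-\beta r/(d+1)}$, up to logarithmic factors, when the experts are polynomials of a fixed degree at least $r-1$. Constant experts already give a polynomial rate.

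**Key words:** Neural Networks, Mixture of Experts, Freud Weights, Lower Bounds.

## 1 Introduction

On a compact domain the choice of activation function matters rather little. Every continuous non-polynomial activation gives a dense family of networks [8]. For Sobolev functions of order $r$, smooth sigmoids give the rate $n^{-r/d}$ [11], and rectified units give the same rate in $L_2$ for a range of $r$ [15][10].

Maiorov and Meir [9] carried the theory over to $\mathbb R^d$ with the weights $\exp(-\sum|x_i|^\alpha)$, $\alpha\ge2$. They proved the bound $n^{-\beta r/d}$, $\beta=1-1/\alpha$, for networks with a suitable smooth activation, and for the mixtures of experts of [7] with logistic gates. They expected modular networks to be superior to ordinary ones, but their bounds do not tell the two apart. They also noted that their method covers only a restricted family of gates.

Later results on unbounded domains include rates for targets with Fourier or Barron regularity [1][13], and rates for ReLU networks with two hidden layers in unweighted $L_p$ [14]. The exponential lower bounds for one hidden layer in [6][2][17] are exponential in the dimension. None of these works determines what rectified units achieve on the classes of [9].

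We answer this question for both architectures. For $d\ge2$ and $1\le p\le\infty$ the picture is as follows.

| | Neural network | Mixture network |
|---|---|---|
| Logistic units, $\alpha\ge2$ [9] | at most $Cn^{-\beta r/d}$ | at most $Cn^{-\beta r/d}$ |
| Rectified units, $\alpha>1$ | exact order $(\log n)^{-\beta r}$ | $n^{-\beta r/(d+1)}$, up to logarithms |

The last entry assumes polynomial experts of a fixed degree at least $r-1$, so constants suffice for $r=1$. For example, take the Gaussian weight in the plane and $r=1$. Accuracy $\varepsilon$ is reached with $O(\varepsilon^{-4})$ logistic units. A mixture with ReLU gates needs $\varepsilon^{-6}$ experts, up to logarithms. A ReLU network with one hidden layer needs $\exp(c\varepsilon^{-2})$ units. We also show that, whatever the activation, networks with one hidden layer can approximate these classes only through exponentially large cancellation among their units.

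The lower bounds use wave packets that oscillate across the gradient of the weight. Relative to the weight, such a packet has an exponentially small integral along every line. This is a local form of the exponential decay found among the singular values of the Radon transform with Gaussian weights [4]. We then show that a packet with small line integrals is almost orthogonal to every spline network of moderate size, however large its coefficients. The closest earlier form of this step is due to Zhu and Ren [17], who treat ReLU sums in $L_2$ by ordering their kinks along a line and summing by parts. For mixtures the denominator becomes part of the weight, and a study of its convex level sets produces the exponent $d+1$.

Section 2 contains the definitions and the estimates for wave packets. Neural networks are treated in Section 3 and mixtures in Section 4, and Section 5 is a short discussion. The lemmas are proved in the appendices.

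The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d,r,p,\alpha$, the activation and the degree of the experts, unless stated otherwise. We write $a\asymp b$ if $ca\le b\le Ca$.

## 2 Weighted Classes and Wave Packets

Throughout, $d\ge2$ and $r\ge1$ are integers, $1\le p\le\infty$, $\alpha>1$ and $\beta=1-1/\alpha$. Let
$$Q(x)=\sum_{i=1}^d|x_i|^\alpha,\qquad w=e^{-Q},\qquad \|f\|_{p,w}=\|wf\|_{L_p(\mathbb R^d)} .$$
The class to be approximated, and its distance from a set $\mathcal F$, are
$$W=\{f:\ \|f^{(\rho)}\|_{p,w}\le1,\ |\rho|\le r\},\qquad \operatorname{dist}\{W,\mathcal F\}=\sup_{f\in W}\inf_{g\in\mathcal F}\|f-g\|_{p,w}.$$

### 2.1 Tails and test functions

The upper bounds start from a standard consequence of Hardy's inequality.

**Lemma 2.1** *If $f\in W$ and $R\ge1$, then $\|f\,\mathbf 1_{\{|x|>R\}}\|_{p,w}\le CR^{-(\alpha-1)r}$.*

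For the lower bounds we rescale. Given $m\ge1$, put $R=m^{1/\alpha}$ and $x=Ry$, so that $Q(x)=mQ(y)$. Let $\Delta=[3,9]^d$. Fix a smooth even function $\zeta$ that equals $1$ on $\pm\Delta$ and is supported in $\pm[2,10]^d$. Suppose that $\lambda\ge m$ and $|u^{(\rho)}|\le C\lambda^{|\rho|}$ for $|\rho|\le r$. Then, for small $c$,
$$f(x)=c\,(R/\lambda)^rR^{-d/p}\,e^{mQ(y)}\zeta(y)u(y)$$
belongs to $W$, since each derivative in $x$ costs a factor of at most $C\lambda/R$. Writing an arbitrary approximant as $g(x)=c(R/\lambda)^rR^{-d/p}\tilde g(y)$, we obtain from Hölder's inequality
$$\|f-g\|_{p,w}\ge c\,(R/\lambda)^r\int_{\Delta\cup-\Delta}E(y)\,dy,\qquad E=|u-\tilde g\,e^{-mQ}|. \tag{1}$$
Note that $R/m=m^{-\beta}$.

### 2.2 Piecewise polynomials in the plane

Fix an integer $q\ge0$. Let $\mathcal S_n$ consist of the functions on $\mathbb R^2$ that are almost everywhere of the form
$$N=P_0+\sum_{j=1}^nP_j\mathbf 1_{G_j},$$
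where the $G_j$ are half-planes and the $P_j$ are polynomials of degree at most $q$. Let $B$ be the closed unit disc. The next lemma passes from line integrals to integrals against $\mathcal S_n$, with no assumption on the coefficients.

**Lemma 2.2** *Let $\log\omega$ be concave and $\Lambda$-Lipschitz on $2B$, where $\Lambda\ge1$. For a line $\ell$ meeting $B$ put $\omega^*(\ell)=\max_{\ell\cap B}\omega$. Let $F$ be a bounded complex Borel function vanishing outside $B$, and suppose that*
$$\Big|\int_\ell PF\Big|\le\varepsilon\,\omega^*(\ell)\max_{\ell\cap2B}|P| \tag{2}$$
*for every such line and every polynomial $P$ of degree at most $q+1$ on it. Then*
$$\Big|\int NF\Big|\le C(n\Lambda)^C\varepsilon\int_{2B}|N|\,\omega\qquad(N\in\mathcal S_n),$$
*where $C$ depends only on $q$.*

Fix a smooth radial function $\chi$ supported in $B$, with $0\le\chi\le1$ and $\chi=1$ on $\frac12B$.

**Lemma 2.3** *Let $K,T\ge1$ and $\kappa>0$. Let $v,\xi\in\mathbb R^2$ satisfy*
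$$0<|v|\le K/4,\qquad |\det(v,\xi)|\ge\kappa(|v|+|\xi|). \tag{3}$$
*Let $H$ be continuous, with*
$$H(z)\le H(0)+T\big(v\cdot z+K|z|^2/2\big)\qquad(z\in2B), \tag{4}$$
*and define*
$$\mu(z)=\chi(z)\exp\big(H(z)-H(0)-T(v\cdot z+K|z|^2)\big).$$
*Then for every $N\in\mathcal S_n$,*
$$\Big|\int Ne^{-H}\mu\,e^{-iT\xi\cdot z}\,dz\Big|\le Cn^Ce^{-cT}\int_{2B}|N|e^{-H}. \tag{5}$$
*The same bound holds, without the factor $n^C$, if $N$ is a single ridge function integrable on $2B$. The constants depend only on $q$, $K$ and $\kappa$.*

## 3 Approximation by Neural Networks with Spline Activations

We consider the class
$$\mathcal H_n=\Big\{\sum_{k=1}^nc_k\phi(a_k\cdot x+b_k):\ a_k\in\mathbb R^d,\ b_k,c_k\in\mathbb R\Big\}.$$

**Assumption 3.1** *The function $\phi$ is piecewise polynomial with finitely many knots, and is not almost everywhere equal to a polynomial.*

This covers the ReLU and its integer powers, the leaky ReLU, the ramp and the Heaviside function.

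**Theorem 3.1** *Under Assumption 3.1,*
$$\operatorname{dist}\{W,\mathcal H_n\}\asymp(\log n)^{-\beta r}\qquad(n\ge2).$$

The second result places no restriction on the activations or on the number of units. Let $\mathcal R_A$ be the set of finite sums $\sum_kh_k(a_k\cdot x)$, with Borel functions $h_k$, such that $\big\|\sum_k|h_k(a_k\cdot x)|\big\|_{p,w}\le A$. Since the functions in $W$ have norm at most $1$, the number $A$ measures the cancellation allowed.

**Theorem 3.2** *For $A\ge2$, $\ \operatorname{dist}\{W,\mathcal R_A\}\asymp(\log A)^{-\beta r}$.*

Thus any networks that attain the bound $n^{-\beta r/d}$ of [9] on all of $W$ must use $A\ge\exp(cn^{1/d})$ for large $n$. On a cube, exponential growth of the parameters was observed in [12] for one particular construction. Here it is forced for all constructions.

We need one lemma for the upper bound.

**Lemma 3.1** *Under Assumption 3.1 there is a function $\varphi:\mathbb R\to[0,1]$, equal to $0$ for $t<-1$ and to $1$ for $t>0$, such that every $\varphi(a\cdot x+b)$ lies in the $L_{p,w}$ closure of $\mathcal H_C$.*

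**Proof of Theorems 3.1 and 3.2:** *Upper bounds.* Let $f\in W$, let $R$ be large, and put $Z=\exp(R^\alpha)$. Multiply $f$ by a smooth cutoff that equals $1$ on $[-R,R]^d$ and is supported in $[-2R,2R]^d$, and call the result $f_1$. Lemma 2.1 gives $\|f-f_1\|_{p,w}\le C(\log Z)^{-\beta r}$.

The unweighted $W^1_p$ norm of $f_1$ is at most $Z^C$. By Jackson's theorem on the torus there is a trigonometric polynomial $t$, of period $2Z$ in each variable, with
$$\|f_1-t\|_{L_p([-Z,Z]^d)}\le1/Z,$$
whose number of terms, frequencies and coefficients are all at most $Z^C$. Outside this cube the $L_p$ norm of $w$ is at most $Ce^{-Z/2}$. Hence $\|f_1-t\|_{p,w}\le C/Z$. Since $t\in\mathcal R_{Z^C}$, this gives the upper bound in Theorem 3.2.

Now replace each cosine in $t$ by a staircase built from a constant and $Z^{C'}$ translates of a dilate of $\varphi$. For large $C'$ the resulting sum is within $1/Z$ of $t$ on the cube, and it is bounded by $Z^C$ everywhere. Lemma 3.1 gives the upper bound in Theorem 3.1.

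*Lower bounds.* We use (1) with $\lambda=m$ and $u(y)=\cos m(y_1-y_2)$. Let $g\in\mathcal H_n$ and fix $y_3,\dots,y_d\in[3,9]$. As a function of $(y_1,y_2)$, $\tilde g$ belongs to $\mathcal S_{Cn}$. We claim that
$$\int_{[3,9]^2}E\,dy_1dy_2\ge c\qquad\text{when } m=C_0\log n \tag{6}$$
and $C_0$ is large. We may assume that this integral is at most $1$, so that $\int_{[3,9]^2}|\tilde g|e^{-mQ}\le C$.

For a point $y^\circ\in[5,7]^2$ of this plane, apply Lemma 2.3 with
$$H(z)=mQ(y^\circ+z),\qquad T=m,\qquad v=(\partial_1Q,\partial_2Q)(y^\circ),\qquad \xi=(1,-1).$$
Both coordinates of $v$ lie between positive constants, so (3) and (4) hold with fixed $K$ and $\kappa$. Since $Q$ is convex and is smooth on $\Delta$,
$$\chi e^{-Km|z|^2}\le\mu\le e^{-Km|z|^2/2},\qquad |\nabla\mu|\le C(1+m|z|)e^{-Km|z|^2/2}.$$
Thus $\int\mu\ge c/m$, and an integration by parts gives $|\int\mu e^{-2im\xi\cdot z}|\le Cm^{-3/2}$. It follows that
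$$\Big|\int u(y^\circ+z)\,\mu\,e^{-im\xi\cdot z}dz\Big|\ge c/m .$$
By (5), the same integral with $\tilde ge^{-mQ}$ in place of $u$ has modulus at most $Cn^Ce^{-cm}\le m^{-2}$. Therefore
$$\int_BE(y^\circ+z)\,e^{-Km|z|^2/2}dz\ge c/m .$$
Integration over $y^\circ$ proves (6). Integrating over $y_3,\dots,y_d$ and using (1), we obtain $\|f-g\|_{p,w}\ge cm^{-\beta r}$.

If instead $g\in\mathcal R_A$, the rescaled terms satisfy $\int_\Delta\sum_k|\tilde h_k|e^{-mQ}\le Cm^{\beta r}A$. A bound of this form then holds for the planar integrals on at least half of the planes. On those planes apply the last part of Lemma 2.3 to each term, with $m=C_0\log A$, and conclude as before. □

The effect is already visible for a single polynomial. By [9, Theorem 3.1], the polynomial below is approximated arbitrarily well by $O(m^2)$ logistic units.

**Theorem 3.3** *Let $d=p=\alpha=2$, let Assumption 3.1 hold, and put $P_m=\operatorname{Re}(x_1+ix_2)^m$. If $m$ is large and $n\le e^{cm}$, then $\|P_m-g\|_{2,w}\ge c\|P_m\|_{2,w}$ for all $g\in\mathcal H_n$.*

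**Proof:** After a dilation the weight is a multiple of $e^{-H}$, where $H(y)=m(|y|^2-1)/2$. Stirling's formula gives $\int P_m^2e^{-2H}\le Cm^{-1/2}$. Put $E=|P_m-g|e^{-H}$; we may assume $\int E^2\le1$.

In complex notation write $y=y^\circ(1+z)$ with $|y^\circ|=1$. Apply Lemma 2.3 with $T=m$, $K=4$, $v=(1,0)$ and $\xi=(0,1)$. Then
$$e^{-H}\mu\,e^{-im\xi\cdot z}=\chi\,e^{-mz-4m|z|^2}.$$
By the mean value property, the integral of this function against $(1+z)^m$ equals $\int\chi e^{-4m|z|^2}\asymp1/m$. Its integral against $(1+\bar z)^m$ is $o(1/m)$. To see this, replace $z$ by $z/\sqrt m$, use $|(1+z)e^{-z}|\le e^{|z|^2/2}$ for dominated convergence, and apply the Riemann–Lebesgue lemma to the remaining factor $e^{-2i\sqrt m\operatorname{Im}z}$.

Hence (5) gives $\int E\mu\ge c/m$. Since $\mu\le e^{-3m|z|^2}$, the Cauchy–Schwarz inequality yields
$$\int E^2e^{-3m|y-y^\circ|^2}dy\ge c/m .$$
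The average of the Gaussian factor over $y^\circ$ is at most $Cm^{-1/2}$. So $\int E^2\ge cm^{-1/2}$, as required. □

## 4 Approximation by Mixture Networks

Fix integers $\nu,s\ge1$, and write $t_+=\max(t,0)$. Let $\mathcal G_n^s$ be the class of functions
$$g=\frac ND,\qquad N=\sum_{k=1}^nP_k\,(\ell_k)_+^\nu,\qquad D=\sum_{k=1}^n(\ell_k)_+^\nu. \tag{7}$$
Here the $\ell_k$ are affine functions, the experts $P_k$ are polynomials of degree less than $s$, and $D>0$ on $\mathbb R^d$. For $s=1$ this is the mixture class of [9] with the gate $t_+^\nu$, and $s=2$ gives the usual affine experts. The number of parameters is $O(n)$, and their size is unrestricted.

**Theorem 4.1** *For $n\ge2$,*
$$c\,n^{-\beta r/(d+1)}(\log n)^{-7r-4}\le\operatorname{dist}\{W,\mathcal G_n^s\}\le C\,n^{-\beta\min(r,s)/(d+1)} .$$
*In particular, the exponent $\beta r/(d+1)$ is exact when $s\ge r$.*

For the upper bound we let the gates act as a decision list [16], which peels a ball into caps of the shape used in polytopal approximation [5]. The lower bound shows that no other choice of gates is much better. It rests on two lemmas.

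**Lemma 4.1** *Let $D$ be convex on $\mathbb R^d$. After replacing $D(y)$ by $D(-y)$ if necessary, there are a ball $U\subset\Delta$ of radius $1/2$ and a unit vector $e$ with the following property. In $U$, along every unit vector within angle $c$ of $e$, the function $D$ is nondecreasing and $Q$ has derivative at least $c$.*

For a constant $a\ge8$, to be chosen later, set
$$T=a\log n,\qquad m=n^{1/(d+1)}T^4,\qquad L=c_0T/m. \tag{8}$$
Here $c_0$ is so small that $mQ$ changes by at most $T/20$ over a distance $L$ in $\Delta$.

**Lemma 4.2** *Let $D$ be as in (7), let $U$ and $e$ be as in Lemma 4.1, and put $H=mQ+\log D$. For $n\ge n_0(a)$ there are a number $0<h\le CL$, a set $X\subset U$ at distance at least $c$ from $\partial U$ with $|X|\ge T^{-2}$, and a measurable map $\tau:X\to\mathbb R^d$ with the following properties.*

1. *$|\tau(y)|\le L$, and the component of $\tau(y)$ orthogonal to $e$ has length at least $cL$.*
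2. *$H(y+he)\le H(y)+T$ and $H(y\pm\tau(y)-21he)\le H(y)-T/2$.*
3. *For every measurable $E\ge0$ and every $|\sigma|\le1/2$,*
$$\int_X\int_{-22}^1E\big(y+\theta he+\sigma\tau(y)\big)\,d\theta\,dy\le C\int_UE .$$

*The constants $c,C$ do not depend on $a$.*

**Proof of Theorem 4.1:** It suffices to treat large $n$.

*Upper bound.* Let $R$ be large and put
$$\eta=R^{-\alpha},\qquad \delta=R\eta,\qquad J=\lceil\eta^{-2}\rceil,\qquad h=R/J,\qquad \rho_j=R-jh .$$
Take an $\eta$-net $\Theta$ of the unit sphere with at most $C\eta^{1-d}$ points. List the affine functions $\theta\cdot x-\rho_j$, for $\theta\in\Theta$ and $0\le j\le J$, in order of increasing $j$. End the list with the constant $1$. The list $\ell_1,\ell_2,\dots$ has at most $CR^{\alpha(d+1)}$ members. Define
$$V_k=\{x:\ \ell_k(x)>0,\ \ \ell_i(x)\le h\text{ for all }i<k\}.$$

Suppose that $\ell_k=\theta\cdot x-\rho_j$ with $j\ge1$, and let $x\in V_k$. The conditions from level $j-1$ give $(1-\eta^2/2)|x|\le\rho_j+2h$. Since $\theta\cdot x>\rho_j\ge0$,
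$$|x-\rho_j\theta|^2\le|x|^2-\rho_j^2\le C\delta^2 .$$
Likewise the last $V_k$ lies within $C\delta$ of the origin. Each of these sets is therefore contained in a fixed dilate $I^*$ of a cube $I$ that belongs to the grid of mesh $\delta$ and meets $\{|x|\le R\}$.

The weight $w$ varies by a bounded factor on $I^*$. Let $f\in W$ and $s'=\min(r,s)$. The Bramble–Hilbert inequality gives a polynomial $P_I$ of degree less than $s'$ with
$$\|(f-P_I)\mathbf 1_{I^*}\|_{p,w}\le C\delta^{s'}\sum_{|\rho|=s'}\|f^{(\rho)}\mathbf 1_{I^*}\|_{p,w}.$$
Put $P_k=P_I$. At level $j=0$, where $V_k\subset\{|x|>R\}$, put $P_k=0$. The cubes $I^*$ have bounded overlap, so with Lemma 2.1 we get
$$\Big\|\max_{k:\,x\in V_k}|f-P_k|\Big\|_{p,w}\le C\delta^{s'}.$$

Use the gates $(\varepsilon^k\ell_k)_+^\nu$, $0<\varepsilon<1$, and let $g_k$ be their normalized values. Outside $V_k$ we have $g_k\le(\varepsilon(\ell_k)_+/h)^\nu$. The mixture $g=\sum g_kP_k$ satisfies
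$$|f-g|\le\max_{k:\,x\in V_k}|f-P_k|+|f|\mathbf 1_{\{|x|>R\}}+\sum_{k:\,x\notin V_k}g_k\big(|P_k|+|f|\mathbf 1_{\{|x|\le R\}}\big).$$
The last sum tends to zero in $L_{p,w}$ as $\varepsilon\to0$. Choosing $R$ with $R^{\alpha(d+1)}\asymp n$ gives $\delta\asymp n^{-\beta/(d+1)}$, and the upper bound follows.

*Lower bound.* Use the parameters (8), and apply (1) with
$$\lambda=mT^3,\qquad u(y)=\sum_{j=1}^d3^{-j}\cos\lambda y_j .$$
Write $\tilde g=N/D$ as in (7), so that $E=|u-Ne^{-H}|$ with $H=mQ+\log D$. Since $u$ and $Q$ are even, the reflection in Lemma 4.1 is harmless.

Fix $y\in X$ and write $\tau=\tau(y)$. We regard all functions as functions of $(\theta,\sigma)$ through the affine map $y+\theta he+\sigma\tau$. Then $N\in\mathcal S_n$ with $q=s-1+\nu$, the function $D$ is convex, and the gradient of $mQ$ is at most $CT$. We shall prove that
$$\int_\Pi E\,d\theta\,d\sigma\ge cT^{-2},\qquad \Pi=[-22,\tfrac12]\times[-\tfrac1{44},\tfrac1{44}]. \tag{9}$$
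Until $a$ is chosen, all constants are independent of it.

*Step 1: a point where (4) holds.* The side $\theta=\frac12$ of $\Pi$ lies in the triangle with vertices $(1,0)$ and $(-21,\pm1)$. Property 2, the convexity of $D$ and the monotonicity of $H$ in $\theta$ give
$$H-H(0,0)\le C_1T\ \text{ on }\Pi,\qquad H-H(0,0)\le-T/4\ \text{ on }\Pi\cap\{\theta\le-21\}.$$
We touch $H$ from above by a smooth barrier, as is usual for elliptic equations [3]. Let
$$\psi=(e^{b\theta}-1)/8+b\sigma^2,$$
with the constant $b$ so large that $\psi>C_1$ whenever $\theta\ge\frac14$ or $|\sigma|\ge\frac1{88}$. Since $\psi(0,0)=0$ and $\psi>-\frac18$, the maximum of $H-T\psi$ on $\Pi$ is attained at a point $(\theta^\circ,\sigma^\circ)$ with $-21<\theta^\circ<\frac14$ and $|\sigma^\circ|<\frac1{88}$.

Introduce the variable $z$ by $(\theta,\sigma)=(\theta^\circ,\sigma^\circ)+z/176$. Then $2B$ corresponds to a subset of $\Pi$. Condition (4) holds with $v=\nabla\psi(\theta^\circ,\sigma^\circ)/176$ and a constant $K\ge4|v|$. Moreover $v_1\ge c$.

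*Step 2: regularity of $\mu$.* We can write $\mu=\chi De^{-G}$, where $G$ is smooth, $|\nabla G|\le CT$, and $D\le e^G$ on $2B$ by (4). For $z\in B$, the positive convex function $D$ is at most $Ce^{G(z)}$ on the disc of radius $2/T$ about $z$. Hence its Lipschitz constant near $z$ is at most $CTe^{G(z)}$. Since $\mu\ge0$ and $\mu(0)=1$, we conclude that
$$|\nabla\mu|\le CT\ \text{ a.e.},\qquad\int\mu\ge cT^{-2}. \tag{10}$$

*Step 3: the choice of frequencies.* In the variable $z$,
$$u=\sum_j3^{-j}\cos(T\xi_j\cdot z+t_j),\qquad \xi_j=\frac{\lambda}{176\,T}\,(he_j,\tau_j),$$
where the $t_j$ are phases and $e_j,\tau_j$ are the coordinates of $e,\tau$. We have $|\xi_j|\le CT^3$. The numbers $\det(v,\xi_j)$ are the coordinates of the vector $\lambda(v_1\tau-v_2he)/(176T)$, whose length is at least $cT^3$ by property 1.

Change the signs of the pairs $(\xi_j,t_j)$ so that all these determinants are nonnegative. When they are listed together with $0$, two consecutive values differ by at least $cT^3$. Let $\mathcal J$ be the nonempty set of indices above this gap, and put
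$$V(z)=\sum_{j\in\mathcal J}3^{-j}e^{i(T\xi_j\cdot z+t_j)} .$$
The first term dominates the others, so $|V|\ge3^{-d}/2$ everywhere. Each frequency of $u-V/2$ is at distance at least $cT^4$ from each frequency of $V$. Integration by parts and (10) give
$$\Big|\int u\bar V\mu\Big|\ge\frac12\int|V|^2\mu-CT^{-3}\ge cT^{-2}. \tag{11}$$

On the other hand, (3) holds for every $\xi_j$ with $j\in\mathcal J$, with a constant $\kappa$. By Lemma 2.3,
$$\Big|\int Ne^{-H}\bar V\mu\Big|\le Cn^Ce^{-cT}\Big(1+\int_{2B}E\Big).$$
Now fix $a$ so large that $n^Ce^{-cT}\le1/n$. Since $|V\mu|\le1$, comparison with (11) gives $\int_{2B}E\ge cT^{-2}$ for large $n$. This proves (9).

*Step 4: conclusion.* Integrate (9) over $y\in X$ and use property 3. This gives $\int_UE\ge cT^{-4}$. By (1) and (8),
$$\|f-g\|_{p,w}\ge c\,m^{-\beta r}T^{-3r-4}\ge c\,n^{-\beta r/(d+1)}(\log n)^{-7r-4}.$$
The function $f$ does not depend on $g$, so the theorem follows. □

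## 5 Discussion

With rectified units, mixtures are exponentially more economical than networks with one hidden layer on the classes of [9]. This gives a precise form to the advantage of modular networks anticipated there. It also shows that the conditions on the activation in [9] cannot simply be dropped, since both of its bounds fail for the ReLU.

A second hidden layer also removes the exponential cost when $p<\infty$. The indicator of a cube is an $L_p$ limit of ReLU networks with two hidden layers and $2d+1$ units. Piecewise constant approximation on the grid of Section 4 then gives the error $O(n^{-\beta/d})$. Hence Theorem 3.1 yields a depth separation that is exponential in a power of $1/\varepsilon$, already in the plane.

The hard functions are very large where the weight is small, as the definition of $W$ permits. Our lower bounds therefore say nothing about uniformly bounded subclasses. We have not determined the logarithmic factor in Theorem 4.1, nor the exponent for mixtures when $s<r$.

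## Appendix A

This appendix contains the proofs of the lemmas of Sections 2 and 3.

**Proof of Lemma 2.1:** Let $g$ be a function of one variable and let $\gamma\ge0$. For $t\ge1$ we have $|g(t)|\le|g(1)|+\int_1^t|g'|$, and $|g(1)|\le C(\|g\|_{p,w}+\|g'\|_{p,w})$. For $1\le b\le t$, the inequality $t^\alpha-b^\alpha\ge(t/b)^\alpha-1$ gives
$$t^{\gamma+\alpha-1}b^{-\gamma}e^{b^\alpha-t^\alpha}\le Cb^{\alpha-1}e^{-(t^\alpha-b^\alpha)/2}.$$
This kernel has uniformly bounded integrals in each variable, so it defines a bounded operator on every $L_p(1,\infty)$. Treating $t\le-1$ in the same way, we obtain
$$\|(1+|t|)^{\gamma+\alpha-1}g\|_{p,w}\le C\|g\|_{p,w}+C\|(1+|t|)^\gamma g'\|_{p,w}.$$
Apply this $r$ times in the variable $x_i$, and take the norm in the other variables. Since $w$ is a product, we get $\||x_i|^{(\alpha-1)r}f\|_{p,w}\le C$ for each $i$. The lemma follows. □

**Proof of Lemma 2.2:** In this proof $\lesssim$ denotes inequality up to a factor $C(n\Lambda)^C$.

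*Step 1: moments and half-planes.* Let $z^*$ maximize $\omega$ on $B$. By (2) and Fubini's theorem, the moments of $F$ of order at most $q$ are bounded by $C\varepsilon\omega(z^*)$. Take a disc $B'\subset B$ of radius $1/(2\Lambda)$ containing $z^*$. Let $F_1$ be the function that vanishes outside $B'$, is a polynomial of degree at most $q$ on $B'$, and has the same moments. Then $|F_1|\le C\Lambda^C\varepsilon\omega$. So $F_1$ satisfies the conclusion of the lemma, and it satisfies (2) with $C\Lambda^C\varepsilon$ in place of $\varepsilon$. Subtracting it, we may assume that $F$ annihilates all polynomials of degree at most $q$.

Let $G$ be a half-plane with boundary $\ell$, and let $\deg P\le q$. If $\ell$ misses $B$, then $\int_GPF=0$. Otherwise
$$\Big|\int_GPF\Big|\le C\varepsilon\,\omega^*(\ell)\max_{2B}|P|. \tag{12}$$
Indeed, passing to the opposite half-plane only changes the sign of the integral, so we may assume that $z^*$ is not interior to $G$. Log-concavity then gives $\omega^*(\ell')\le\omega^*(\ell)$ for every line $\ell'\subset G$ that meets $B$. Integrating (2) over these lines gives (12).

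*Step 2: clusters.* Merge terms of $N$ so that the boundary lines are distinct. Represent the line $\{a\cdot z=b\}$, $|a|=1$, by $\pm(a,b)$, and use the Euclidean distance modulo sign. Put $\sigma=1/(4\Lambda)$, and join two boundary lines if their distance is at most $\sigma/(100n)$. The connected components, which we call clusters, have diameter at most $\sigma/100$.

Let $N_{\mathcal C}$ be the sum of the terms of $N$ belonging to a cluster $\mathcal C$. It suffices to bound $\int N_{\mathcal C}F$ when some line of $\mathcal C$ meets $B$. Rotate so that this line is $z_2=b$. Every line of $\mathcal C$ is then the graph of an affine function that differs from $b$ by less than $\sigma/2$ on $[-2,2]$.

Let $z^\circ$ maximize $\omega$ on $B\cap\{|z_2-b|\le\sigma\}$, and let $\Sigma$ be the square $\{|z_1-z_1^\circ|\le\sigma,\ |z_2-b|\le\sigma\}$. Then $\Sigma\subset2B$ and
$$\omega(z^\circ)\int_\Sigma|N|\le C\int_{2B}|N|\omega. \tag{13}$$

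*Step 3: a strip without crossings.* Consider all the boundary lines of $N$, together with the lines $z_2=b\pm\sigma$. Their crossings and the vertical lines among them account for $O(n^2)$ abscissae. Hence there is an interval $J$, with $|J|\ge c\sigma/n^2$, whose triple $3J$ lies in the projection of $\Sigma$ and contains none of these abscissae.

Over $3J$, the lines that pass through $\Sigma$ are the graphs of affine functions
$$b-\sigma=\lambda_0<\lambda_1<\dots<\lambda_M=b+\sigma .$$
They include all the lines of $\mathcal C$. On the trapezoid over $J$ between $\lambda_i$ and $\lambda_{i+1}$, the function $N$ equals a polynomial $S_i$. Let $I_i$ be the integral of $|N|$ over this trapezoid, and let $\mathbf 1_i$ be the indicator of $\{z_2>\lambda_i(z_1)\}$. Modulo a polynomial of degree at most $q$,
$$N_{\mathcal C}=\sum_{i:\,\lambda_i\in\mathcal C}(S_i-S_{i-1})\mathbf 1_i .$$
We collect the terms containing a given $S_i$. There are two cases.

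Suppose that both $\lambda_i$ and $\lambda_{i+1}$ belong to $\mathcal C$. The term is $S_i(\mathbf 1_i-\mathbf 1_{i+1})$. Put
$$\gamma_\theta=(1-\theta)\lambda_i+\theta\lambda_{i+1},\qquad P_\theta(t)=\big(\lambda_{i+1}(t)-\lambda_i(t)\big)S_i\big(t,\gamma_\theta(t)\big).$$
Whether or not the two lines cross elsewhere,
$$\int S_i(\mathbf 1_i-\mathbf 1_{i+1})F=\int_0^1\!\!\int P_\theta(t)F\big(t,\gamma_\theta(t)\big)\,dt\,d\theta,\qquad I_i=\int_0^1\!\!\int_J|P_\theta|\,dt\,d\theta .$$
Since $\deg P_\theta\le q+1$, we have $\max_{[-2,2]}|P_\theta|\le C|J|^{-q-2}\int_J|P_\theta|$. Also $\omega\le\omega(z^\circ)$ on the part of the graph of $\gamma_\theta$ inside $B$. By (2), the contribution of this term is $\lesssim\varepsilon\omega(z^\circ)I_i$.

Suppose that exactly one of the two lines belongs to $\mathcal C$. The term is then $\pm S_i$ times the indicator of a half-plane bounded by that line. By the definition of the clusters, $\max_{[-2,2]}|\lambda_{i+1}-\lambda_i|\ge c\sigma/n$. This affine difference is positive on $3J$, so it is at least $c|J|\sigma/n$ on $J$. The trapezoid therefore contains a disc of radius $c|J|\sigma/n$, and $\max_{2B}|S_i|\lesssim I_i$. By (12), the contribution is again $\lesssim\varepsilon\omega(z^\circ)I_i$.

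Sum over $i$, use (13), and then sum over the at most $n$ clusters. □

**Proof of Lemma 2.3:** Put
$$\omega(z)=e^{-T(v\cdot z+K|z|^2/2)},\qquad F_0(z)=e^{-T((v+i\xi)\cdot z+K|z|^2)},\qquad F=\chi F_0 .$$
Then $|F_0|=\omega e^{-KT|z|^2/2}$. We verify (2) with $\varepsilon=Ce^{-cT}$. Write the line as $z_0+t\tau$, with $|\tau|=1$ and $z_0\perp\tau$, and normalize $\max_{\ell\cap2B}|P|=1$.

If $|z_0|\ge1/4$, the integral in (2) is at most $2e^{-KT/32}\omega^*(\ell)$. Otherwise the maximum of $\omega$ on the whole line is attained in $B$, at $t=-v\cdot\tau/K$, and
$$\omega^*(\ell)=\omega(z_0)\,e^{T(v\cdot\tau)^2/(2K)} .$$
Replacing $F$ by $F_0$ therefore changes the integral by at most $Ce^{-KT/16}\omega^*(\ell)$. With $\gamma=(v+i\xi)\cdot\tau$, a shift of contour gives
$$\int_\ell PF_0=F_0(z_0)\,e^{T\gamma^2/(4K)}\int_{\mathbb R}P\Big(t-\frac\gamma{2K}\Big)e^{-KTt^2}dt .$$
Since $\operatorname{Re}\gamma^2-2(v\cdot\tau)^2=-|\gamma|^2$, the modulus of this expression is at most
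$$C(1+|\gamma|)^{q+1}e^{-T|\gamma|^2/(4K)}\omega^*(\ell).$$
Finally $|\det(v,\xi)|\le|\gamma|(|v|+|\xi|)$, so $|\gamma|\ge\kappa$ by (3). This proves (2).

The integral in (5) equals $e^{-H(0)}\int NF$, and $e^{-H(0)}\omega\le e^{-H}$ by (4). Lemma 2.2 with $\Lambda=3KT$ gives (5), once the power of $T$ is absorbed in the exponential.

For a ridge function, integrate (2) with $P=1$ over its level lines, and use $\omega^*(\ell)\le CT\int_{\ell\cap2B}\omega$. □

**Proof of Lemma 3.1:** Let $q$ bound the degrees of the pieces of $\phi$. Near some knot $t_0$,
$$\phi(t_0+t)=\sum_{l=0}^q(A_lt^l+B_lt_+^l)\qquad(t\ne0),$$
where $B_j\ne0$ for some $j$, and $t_+^0=\mathbf 1_{\{t>0\}}$. Choose $\gamma_1,\dots,\gamma_{q+1}$ with $\sum_k\gamma_kk^l=\delta_{lj}$ for $0\le l\le q$. The function $h^{-j}\sum_k\gamma_k\phi(t_0+kht)$ equals $A_jt^j+B_jt_+^j$ for $0<|t|<c/h$. For $h\le1$ it is bounded by $Ch^{-j}(1+|t|)^q$ everywhere. With $t=a\cdot x+b$ and $a\ne0$, it therefore converges to $A_jt^j+B_jt_+^j$ in $L_{p,w}$ as $h\to0$.

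The $j$-th forward difference of this limit is $j!(A_j+B_j\varphi_0)$. Here $\varphi_0$ is the integral of a B-spline on $[-j,0]$ if $j\ge1$, and is the Heaviside function if $j=0$. Constants are single units, so a dilate of $\varphi_0$ has the required properties. □

## Appendix B

This appendix contains the proofs of the lemmas of Section 4.

**Proof of Lemma 4.1:** Let $b=(2,\dots,2)$, and let $B_\pm$ be the closed unit balls about $\pm b$. After a reflection, the maximum of $D$ on $B_+\cup B_-$ is attained at a point $y_0\in B_+$. Let $U$ be the ball of radius $1/2$ about $2y_0+b$. The coordinates of its centre lie in $[4,8]$, so $U\subset\Delta$.

For $y\in U$ we have $2y_0-y\in B_-$. Convexity gives $D(y)\ge D(y_0)\ge\max_{B_-}D$. If $|e'-2(y_0+b)|\le1/2$, then $y-e'\in B_-$, and so $D(y-e')\le D(y)$. Hence $D$ is nondecreasing from $y$ in the direction $e'$. The coordinates of all these vectors $e'$ lie in $[5,11]$, so $Q$ increases along them at a rate bounded below. Take $e$ to be the direction of $y_0+b$. □

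**Proof of Lemma 4.2:** We call the direction $e$ vertical. Let $\Omega$ be a cube concentric with $U$, of side $1/(4\sqrt d)$, with one edge vertical. Then $3\Omega\subset U$. All displacements below are $O(L)=o(1)$.

*Step 1: the scale $h$.* On a vertical line, the sets $I_j=\{jT\le H\le(j+1)T\}$ are consecutive intervals of length at most $CL$. Those with $|I_{j-1}|>4|I_j|$ occupy at most a fraction $1/4+o(1)$ of the side of $\Omega$. The lower halves of the others therefore occupy a fraction at least $1/3$.

From these halves remove the points within $n^{-2}$ of a zero of some $\ell_k$ that is not constant on the line. This removes length at most $2/n$. Within distance $n^{-2}/2$ of a remaining point $y\in I_j$, each $(\ell_k)_+$ changes by at most a factor $2$, so $H$ changes by $O(1)$. Hence $|I_j|\ge n^{-2}/2$.

If $h$ is the power of $2$ in $(|I_j|/4,|I_j|/2]$, then $y+he\in I_j$, and $y-20he$ lies below $I_{j-1}$. Only $O(\log n)$ values of $h$ occur. Thus for one of them, with $h\le CL$, the set
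$$X_0=\{y\in\Omega:\ H(y+he)\le H(y)+T,\ \ H(y-20he)\le H(y)-T\}$$
has measure at least $c/\log n\ge2T^{-2}$. In each of the two cases below we obtain $X$ by removing a set of measure $O(T^{-3})$ from $X_0$.

*Step 2: the case $h\ge L^2T^3$.* Here we use the fact that convex level sets are flat on average. Add to $D$ a small positive multiple of $y\cdot e$. This gives a convex function $D_*$, with $D\le D_*\le2D$ on $U$, which is strictly increasing in the directions of Lemma 4.1. Locally its level sets are graphs of concave $C$-Lipschitz functions.

Let $e'$ be a horizontal unit vector parallel to an edge of $\Omega$. For $y\in2\Omega$, let $\gamma_y(t)$ be the height at which the level set through $y$ meets the vertical line through $y+te'$. Put $L'=cL$ with $c$ small, and
$$b(y)=2\gamma_y(0)-\gamma_y(L')-\gamma_y(-L')\ge0 .$$
We claim that
$$\int_{2\Omega}b\le CL^2. \tag{14}$$

Consider two vertical lines that differ by $L'e'$. Matching equal values of $D_*$ defines a continuous increasing map $\Phi$ from heights on the first line to heights on the second, with $|\Phi(t)-t|\le CL$. The formula for the integral of an inverse function gives
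$$\int_{t_1}^{t_2}(\Phi(t)-t)\,dt+\int_{\Phi(t_1)}^{\Phi(t_2)}(\Phi^{-1}(t)-t)\,dt=-\tfrac12\big[(\Phi(t)-t)^2\big]_{t_1}^{t_2}=O(L^2).$$
Changing the limits of the second integral to $t_1,t_2$ costs another $O(L^2)$. So the integral of $\gamma_y(0)-\gamma_y(L')$ on the first line cancels the integral of $\gamma_y(0)-\gamma_y(-L')$ on the second, up to $O(L^2)$. The unpaired terms are $O(L)$ and lie in two slabs of width $L'$. This proves (14).

Write $\bar y=y-20he$, and remove the points $y\in X_0$ with $b(\bar y)>h$. By (14) they have measure at most $CL^2/h\le CT^{-3}$. For the remaining points let $k(y)$ be the right derivative of $\gamma_{\bar y}$ at $0$, and put $\tau(y)=L'(e'+k(y)e)$. Property 1 is clear.

By concavity, the tangent line lies above the level curve at $\pm L'$, and the two gaps add up to $b(\bar y)\le h$. Hence $D_*(\bar y\pm\tau-he)\le D_*(\bar y)$, and
$$H(\bar y\pm\tau-he)\le H(\bar y)+T/20+\log2\le H(y)-T/2 .$$
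This is property 2.

For property 3, take two points of $X$ on one vertical line, with heights $t_1<t_2$ and slopes $k_1,k_2$. At $\pm L'$ the upper tangent lies above the lower level curve, which is within $h$ of its own tangent. Thus $|k_1-k_2|L'\le t_2-t_1+h$. Consequently, for $|\sigma|\le1/2$ and any $t^*$, the heights $t$ of the points of $X$ on this line that satisfy $|t+\sigma kL'-t^*|\le22h$ form a set of diameter at most $89h$. Substitute $t^*=t+\sigma kL'+\theta h$ and apply Fubini's theorem. This gives property 3.

*Step 3: the case $h<L^2T^3$.* Here we use the bound on the number of gates. Note that $mh\to0$ and $h/L\to0$. The function $M=D^{1/\nu}$ is convex, and so are the sets
$$Y_k=\big\{y\in\Omega:\ \ell_k(y)\ge\ell_i(y)\text{ for all }i,\ \ M(y-20he)\le e^{-3T/(4\nu)}\ell_k(y)\big\}.$$
After repetitions are omitted, they overlap in null sets. They cover $X_0$, because $D\le n\max_k(\ell_k)_+^\nu$, $\log n\le T/8$ and $mh\to0$.

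Since $\ell_k\le M$ and $M>0$, on $Y_k$ we have $\ell_k(y)>0$ and $\ell_k(y-20he)\le\ell_k(y)/2$. So $Y_k$ lies in a slab of width at most $40h$. By (8), the sets $Y_k$ of diameter at most $LT^3$ have total volume at most
$$Cnh(LT^3)^{d-1}\le CnL^{d+1}T^{3d}\le CT^{-3}.$$
Remove them.

In each remaining $Y_k$, let $\tau$ be a vector of length $L$ parallel to a diameter. Contract $Y_k$ by the factor $1-2T^{-3}$ about the midpoint of this diameter. Let $X$ consist of the points of $X_0$ in the contracted sets, ties being broken by the smallest index. The loss of measure is $O(T^{-3})$. By convexity, a point $y\in X$ assigned to $Y_k$ satisfies $y\pm\tau\in Y_k$.

Since $\ell_k$ is affine and positive on $Y_k$, we have $\ell_k(y\pm\tau)\le2\ell_k(y)$. Therefore
$$D(y\pm\tau-20he)\le2^\nu e^{-3T/4}D(y).$$
Together with the choice of $c_0$ and the vertical monotonicity of $Q$ and $H$, this gives property 2. In turn, property 2 shows that neither of the vectors $\pm\tau-21he$ lies in the cone of directions of Lemma 4.1. Since $h=o(L)$, property 1 follows.

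Finally, on the part of $X$ assigned to $Y_k$, the map $y\mapsto y+\sigma\tau(y)$ is a translation with values in $Y_k$. Up to null sets it is therefore injective and measure preserving on $X$. This gives property 3. □
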